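# A Short Convergence Proof for Distributed Optimization of Discrete-Time Heterogeneous Multi-Agent Systems With Nonuniform Stepsizes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper gives a short, self-contained proof of the convergence theorem of Mo, Li and Huang for networks of first-order and second-order agents with state-dependent stepsizes. The hypotheses are theirs. The local objectives are differentiable and convex with nonempty bounded sets of minimizers. The graphs are balanced and jointly strongly connected over intervals of bounded length, the edge weights are bounded above and away from zero, and the sample time is small. Agreement is obtained from one variance identity. Optimality is obtained from one application of convexity, after the motion of the network average is read as an approximate implicit gradient step. The proof uses no products of stochastic matrices, no projection onto the optimal set, and no earlier convergence theorem.

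**INDEX TERMS** Distributed optimization, heterogeneous multi-agent systems, nonuniform stepsizes, implicit gradient step.

## I. INTRODUCTION

Consensus theory explains how agents that average over a changing network come to agree [1], [2]. In distributed optimization, the agreed value must also minimize a sum of private objectives. Subgradient algorithms for this task were analyzed in [3], [4]. For bounded subgradients and a common stepsize, it was shown in [5] that the stepsize need only be vanishing and non-summable.

A common stepsize requires coordination, so [6] let each agent generate a stepsize from its own state. A discrete-time version, with a rule that switches off large gradients, was given for first-order agents in [7] and for second-order agents in [8]. Mo, Li and Huang [9] treated networks containing both kinds of agents. Their Theorem 1 states that, under Assumptions 1–3 below and a bound on the sample time, the positions agree asymptotically and minimize the team objective.

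The proof in [9] takes several pages and refers to [7] for a key consensus estimate. One could also deduce the theorem from [7, Theorem 3], since recursion (7) below is the unconstrained case of the algorithm there, but this would only move the difficulty into a citation. In this paper the full theorem is proved directly. The simplifications are the following.

1. **Optimality.** The proofs in [5], [8], [9] follow the distance from the average state to the optimal set. In [9], this takes projection inequalities, separate estimates for several error terms, and two nested neighborhoods of that set. We follow the objective value instead. Evaluating its gradient at the *new* average gives a descent inequality in one line, with no second-order remainder and no Lipschitz assumption.
2. **Agreement.** The proof in [8] uses positivity of products of stochastic matrices, and [9] uses a long expansion followed by a case analysis. We write the loss of variance as a sum over the links of one connected graph, which gives a contraction at once.
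3. **Heterogeneity.** The two kinds of agents are estimated separately in [9]. Here they obey one recursion, and the velocities are recovered afterward from a stable linear filter.

Several ingredients come from earlier work. The variable $x_i+v_i$, the variance function and the order of the three steps are those of [9]. The boundedness argument and the comparison of stepsizes are shortened forms of arguments in [8, Lemmas 7 and 10] and [9]. Variance identities are standard in distributed averaging [10], and unfolding a network in time is a familiar device. The objective is the usual Lyapunov function for gradient methods with errors; see [11], where the gradient is Lipschitz. Applying convexity at the new iterate is borrowed from the proximal point method [12]. The closing observation, that a sequence enters a sublevel set and stays there, is classical for non-summable stepsizes, and a variant appears in [5]. Our contribution is the short proof that results from combining them.

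*Notations:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm on $\mathbf R^q$, and $\operatorname{dist}(s,X)$ is the distance from $s$ to $X$. We write $\mathcal I_r=\{1,\dots,r\}$. The symbol $o(1)$ denotes a scalar or vector sequence that tends to zero as $k\to\infty$.

## II. PRELIMINARIES

At time $k$, the agents communicate over a directed graph $\mathcal G(k)$ on $\mathcal I_N$ with weights $a_{ij}(k)\ge0$ and $a_{ii}(k)=0$. The edge $(j,i)$ is present exactly when $a_{ij}(k)>0$. A union of graphs is formed by pooling their edges. Strong connectivity means that every node can be reached from every other along directed edges.

We need two elementary lemmas. The first is textbook convex analysis [13], and both proofs are included for completeness.

**Lemma 1:** Let $h:\mathbf R^q\to\mathbf R$ be convex and differentiable.

(a) $\nabla h$ is continuous.

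(b) If $\{s:\nabla h(s)=0\}$ is nonempty and bounded, then $h(s)\to\infty$ as $\|s\|\to\infty$.

*Proof:* (a) Let $s_k\to s$. We have $h(s_k+u)\ge h(s_k)+\langle\nabla h(s_k),u\rangle$ for all $u$. Taking unit vectors $u$ shows that $\nabla h(s_k)$ is bounded. Any limit point $g$ satisfies $h(s+u)\ge h(s)+\langle g,u\rangle$ for all $u$, so $g=\nabla h(s)$.

(b) The given set is the set of minimizers. Enclose it in an open ball of radius $R$ centered at a minimizer $s_0$. On the boundary sphere, $h-h(s_0)\ge\mu$ for some $\mu>0$. Outside the ball, convexity gives $h(s)-h(s_0)\ge\mu\|s-s_0\|/R$. ∎

**Lemma 2:** Let $H$ be a positive integer and $0\le\theta<1$. If $r(k)\ge0$ and $r(k+H)\le\theta r(k)+o(1)$, then $r(k)\to0$.

*Proof:* Iterating the inequality and summing a geometric series shows that $r$ is bounded. Its upper limit $\ell$ then satisfies $\ell\le\theta\ell$. ∎

## III. MAIN RESULTS

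The network has $N=m+n$ agents, with states and inputs in $\mathbf R^q$ and sample time $T>0$. The second-order agents $i\in\mathcal I_m$ obey

$$x_i(k+1)=x_i(k)+Tv_i(k),\qquad v_i(k+1)=v_i(k)+Tu_i(k),\tag{1}$$

and the first-order agents $i\in\mathcal I_N\setminus\mathcal I_m$ obey

$$x_i(k+1)=x_i(k)+Tu_i(k).\tag{2}$$

Agent $i$ knows a differentiable convex function $f_i:\mathbf R^q\to\mathbf R$, and the team objective is $f=\sum_{i=1}^Nf_i$. The assumptions are those of [9].

**Assumption 1:** Each set $\{s:\nabla f_i(s)=0\}$ is nonempty and bounded.

**Assumption 2:** For some $\sigma\in(0,1)$, every positive weight satisfies $\sigma/T\le a_{ij}(k)\le1$. The graphs are balanced: $\sum_ja_{ij}(k)=\sum_ja_{ji}(k)$ for all $i$ and $k$.

**Assumption 3:** There are an integer $B$ and times $0=k_0<k_1<\cdots$ such that, for each $l$, we have $k_{l+1}-k_l\le B$ and the union of the graphs $\mathcal G(k)$, $k_l\le k<k_{l+1}$, is strongly connected.

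**Remark 1:** By Assumption 1 and Lemma 1(b), $f$ attains its minimum $f^*$. We denote its set of minimizers by $X$.

Put $v_i\equiv0$ for the first-order agents. For every agent, define

$$y_i(k)=x_i(k)+v_i(k),\qquad w_i(k)=y_i(k)+T\sum_ja_{ij}(k)[y_j(k)-y_i(k)],\tag{3}$$

and let $g_i(k)=\nabla f_i(w_i(k))$. The two control laws of [9, Eqs. (4), (5)] then take the single form

$$u_i(k)=-v_i(k)+\sum_ja_{ij}(k)[y_j(k)-y_i(k)]-d_i(k),\tag{4}$$

$$d_i(k)=\begin{cases}g_i(k)/\sqrt{p_i(k)},&\|g_i(k)\|^2<\sqrt{p_i(k)},\\0,&\text{otherwise},\end{cases}\tag{5}$$

$$p_i(k+1)=p_i(k)+T\arctan e^{\|y_i(k)\|},\qquad p_i(0)>0.\tag{6}$$

The increments of $p_i$ lie in $[\pi T/4,\pi T/2]$. Hence the stepsize $\alpha_i(k)=T/\sqrt{p_i(k)}$ decreases to zero, and $\sum_k\alpha_i(k)=\infty$.

Both (1) and (2) give $y_i(k+1)=y_i(k)+T[v_i(k)+u_i(k)]$. Therefore

$$y_i(k+1)=w_i(k)-Td_i(k),\qquad w_i(k)=\sum_jW_{ij}(k)y_j(k),\qquad i\in\mathcal I_N,\tag{7}$$

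$$v_i(k+1)=(1-T)v_i(k)+y_i(k+1)-y_i(k),\qquad i\in\mathcal I_m,\tag{8}$$

where $W_{ij}(k)=Ta_{ij}(k)$ for $j\ne i$ and $W_{ii}(k)=1-T\sum_ja_{ij}(k)$.

**Theorem 1 ([9]):** Let Assumptions 1–3 hold, and let $T<(1-\sigma)/N$. For any initial states, systems (1) and (2) under algorithm (4)–(6) satisfy, for all $i,j\in\mathcal I_N$,

$$x_i(k)-x_j(k)\to0,\qquad v_i(k)\to0,\qquad f(x_i(k))\to f^*,\qquad \operatorname{dist}(x_i(k),X)\to0.$$

*Proof:* We have $W_{ii}(k)\ge1-NT>\sigma$. Together with Assumption 2, this shows that $W(k)$ is nonnegative, its rows and columns sum to one, and its positive entries are at least $\sigma$. In particular,

$$z(k):=\frac1N\sum_iy_i(k)=\frac1N\sum_iw_i(k).$$

*Step 1: Boundedness.* Suppose $d_i(k)\ne0$. By (5), $Td_i(k)=\alpha_i(k)g_i(k)$ and $\alpha_i(k)\|g_i(k)\|^2<T$. By convexity, $\langle g_i(k),w_i(k)\rangle\ge f_i(w_i(k))-f_i(0)$. Taking squared norms in (7) thus gives

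$$\|y_i(k+1)\|^2\le\|w_i(k)\|^2+\alpha_i(k)\big[T+2f_i(0)-2f_i(w_i(k))\big].$$

By Lemma 1(b), the bracket can be positive only when $w_i(k)$ lies in a fixed compact set. Since $\alpha_i(k)\le\alpha_i(0)$, the right side is then at most a constant $C$ independent of $i$ and $k$. In every other case, including $d_i(k)=0$, we have $\|y_i(k+1)\|\le\|w_i(k)\|\le\max_j\|y_j(k)\|$.

By induction, $\|y_i(k)\|^2\le\max\{C,\max_j\|y_j(0)\|^2\}$. So all $y_i(k)$, $w_i(k)$ and $z(k)$ lie in one closed ball $K$, and the $g_i(k)$ are bounded by Lemma 1(a). As $p_i(k)\to\infty$, the first case of (5) applies for all large $k$, and then

$$y_i(k+1)=w_i(k)-\alpha_i(k)g_i(k)=w_i(k)+o(1).\tag{9}$$

*Step 2: Agreement.* Let $V(k)=\sum_i\|y_i(k)-z(k)\|^2$. Expanding the squares about $z(k)$ and using the row and column sums of $W(k)$ gives

$$\sum_{i,j}W_{ij}(k)\|y_j(k)-w_i(k)\|^2=V(k)-\sum_i\|w_i(k)-z(k)\|^2.$$

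By (9) and boundedness, replacing $w_i(k)$ by $y_i(k+1)$, and its average $z(k)$ by $z(k+1)$, changes the two sums by $o(1)$. Hence

$$\sum_{i,j}W_{ij}(k)\|y_j(k)-y_i(k+1)\|^2=V(k)-V(k+1)+o(1).\tag{10}$$

Form an undirected graph on the $M=N(2B+1)$ pairs $(i,t)$ with $k\le t\le k+2B$. Join $(j,t)$ to $(i,t+1)$ whenever $W_{ij}(t)>0$, and give this link the length $\|y_j(t)-y_i(t+1)\|$. The graph is connected: the diagonal entries join all copies of each agent, and $[k,k+2B)$ contains one of the intervals of Assumption 3.

Let $\delta(k)$ be the largest link length. Any two of the points $y_i(k)$ are within $M\delta(k)$ of each other, so $V(k)\le NM^2\delta(k)^2$. Summing (10) over the times $k,\dots,k+2B-1$ and keeping only the longest link gives

$$\frac{\sigma}{NM^2}V(k)\le\sigma\delta(k)^2\le V(k)-V(k+2B)+o(1).\tag{11}$$

Lemma 2 yields $V(k)\to0$, and then (11) yields $\|y_i(k+1)-y_i(k)\|\le\delta(k)\to0$. Since $0<T<1$, Lemma 2 applied to $\|v_i(k)\|$ in (8) gives $v_i(k)\to0$. Thus, for every $i$,

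$$y_i(k)-z(k)\to0,\qquad x_i(k)-z(k)\to0.\tag{12}$$

*Step 3: Optimality.* The maps $s\mapsto\arctan e^{\|s\|}$ and $\nabla f_i$ are uniformly continuous on $K$. By (6) and (12), the increments of $p_i-p_1$ tend to zero. So $[p_i(k)-p_1(k)]/k\to0$, while $p_1(k)\ge\pi Tk/4$. Also, $w_i(k)-z(k+1)\to0$ by (9) and (12). Consequently,

$$\alpha_i(k)=\alpha_1(k)[1+o(1)],\qquad g_i(k)=\nabla f_i(z(k+1))+o(1).$$

Put $\beta(k)=\alpha_1(k)/N$. Averaging (9) over $i$ gives the approximate implicit gradient step

$$z(k)-z(k+1)=\beta(k)\big[\nabla f(z(k+1))+o(1)\big].$$

By convexity at $z(k+1)$, and because $\nabla f$ is bounded on $K$,

$$\begin{aligned}f(z(k))-f(z(k+1))&\ge\langle\nabla f(z(k+1)),\,z(k)-z(k+1)\rangle\\&=\beta(k)\big[\|\nabla f(z(k+1))\|^2+o(1)\big].\end{aligned}\tag{13}$$

Fix $\lambda>f^*$. The continuous map $\nabla f$ has no zero on the compact set $\{s\in K:f(s)\ge\lambda\}$, so $\|\nabla f\|^2\ge2c$ there for some $c>0$. Applying (13) whenever $f(z(k+1))>\lambda$, we obtain, for all large $k$,

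$$f(z(k+1))\le\max\{\lambda,\ f(z(k))-c\beta(k)\}.$$

Since $\sum_k\beta(k)=\infty$, the values $f(z(k))$ must eventually be at most $\lambda$, and the same inequality keeps them there. As $\lambda>f^*$ was arbitrary, $f(z(k))\to f^*$. By (12), each sequence $x_i(k)$ is bounded and has all its limit points in $X$. This gives the two remaining limits. ∎

**Remark 2:** In [9] the conclusion is stated in words. Its proof makes this precise as $x_i(k)-z(k)\to0$, $v_i(k)\to0$ and $f(z(k))\to f^*$, all of which are obtained above. Convergence is thus to the set $X$, here as there. If the minimizer is unique, every position converges to it.

## IV. CONCLUSION

The convergence theorem of [9] has been proved under its original hypotheses by an elementary argument. The switching rule keeps the states bounded, identity (10) forces agreement, and inequality (13) drives the team objective to its minimum. The algorithm is unchanged, so we refer to [9] for simulations.

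## REFERENCES

[1] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Autom. Control*, vol. 50, no. 2, pp. 169–182, 2005.

[2] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Autom. Control*, vol. 50, no. 5, pp. 655–661, 2005.

[3] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, no. 1, pp. 48–61, 2009.

[4] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, no. 4, pp. 922–938, 2010.

[5] P. Wang and W. Ren, "Distributed subgradient-based multi-agent optimization with more general step sizes," arXiv:1602.00048, 2016.

[6] P. Lin, W. Ren, and J. A. Farrell, "Distributed continuous-time optimization: Nonuniform gradient gains, finite-time convergence, and convex constraint set," *IEEE Trans. Autom. Control*, vol. 62, no. 5, pp. 2239–2253, 2017.

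[7] P. Lin, W. Ren, C. Yang, and W. Gui, "Distributed continuous-time and discrete-time optimization with nonuniform unbounded convex constraint sets and nonuniform stepsizes," *IEEE Trans. Autom. Control*, 2019, doi: 10.1109/TAC.2019.2910946. Numbering follows arXiv:1703.08898.

[8] P. Lin, W. Ren, C. Yang, and W. Gui, "Distributed optimization with nonconvex velocity constraints, nonuniform position constraints and nonuniform stepsizes," *IEEE Trans. Autom. Control*, vol. 64, no. 6, pp. 2575–2582, 2019. Numbering follows arXiv:1906.05982.

[9] L. Mo, J. Li, and J. Huang, "Distributed optimization algorithm for discrete-time heterogeneous multi-agent systems with nonuniform stepsizes," *IEEE Access*, vol. 7, pp. 87303–87312, 2019.

[10] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, no. 11, pp. 2506–2517, 2009.

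[11] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM J. Optim.*, vol. 10, no. 3, pp. 627–642, 2000.

[12] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, vol. 14, no. 5, pp. 877–898, 1976.

[13] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ, USA: Princeton Univ. Press, 1970.
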